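# Exact End-to-End Rates for Contextual Linear Optimization over Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual linear optimization over a polytope, with a correct parametric model and continuous features, minimizing empirical decision cost carries a regret guarantee of about $n^{-2/3}$, while plugging in least squares achieves $1/n$. In smooth problems both achieve $1/n$. We ask which property of the feasible region separates these cases. Under regularity conditions on the model and data, we determine the regret of the end-to-end method up to constants for every compact convex region. It is of order $1/n$ exactly when the support function has locally square-integrable second derivatives, and every exponent between $2/3$ and $1$ occurs. Over $\ell_r$ balls with $r>1$ in three or more dimensions, the method attains $1/n$ exactly when $r<3$. For variance-constrained portfolios, its regret is of order $n^{-2/3}$, $(\log n)/n$, or $1/n$ according to whether meeting the risk limit takes at most two, exactly three, or at least four assets. The rate we identify is also the local minimax rate for best-in-class regret.

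## 1. Introduction

In contextual linear optimization (CLO), a decision maker sees features $X\in\mathbb R^p$, chooses $z\in\mathcal Z\subset\mathbb R^d$, and pays $Y^\top z$. Write
$$f^*(x)=\mathbb E[Y\mid X=x],\qquad S(c)=\operatorname*{argmin}_{z\in\mathcal Z}c^\top z,$$
and let $z(c)$ be the lexicographically first point of $S(c)$. A predictor $f$ induces the policy $\pi_f(x)=z(f(x))$, and $\pi^*=\pi_{f^*}$ is optimal. For a policy $\hat\pi$ built from $n$ independent draws of $(X,Y)\sim P$, define
$$R(\pi)=\mathbb E\big[f^*(X)^\top(\pi(X)-\pi^*(X))\big],\qquad \operatorname{Regret}(\hat\pi)=\mathbb E\,R(\hat\pi).$$
We assume $\|Y\|\le1$ and let $\mathcal Z$ be any compact convex set with more than one point. After passing to its affine hull and rescaling, it has nonempty interior and diameter one.

Given a class $\mathcal F$ of predictors, **estimate-then-optimize (ETO)** plugs in the least-squares fit over $\mathcal F$. **Induced empirical risk minimization (IERM)**, the end-to-end method, minimizes $\frac1n\sum_iY_i^\top\pi(X_i)$ over $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$. The infimum need not be attained, so $\hat\pi^{\rm IERM}$ denotes any measurable choice within $n^{-2}$ of it.

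Hu, Kallus, and Mao (2022) compared these methods over polytopes with $f^*\in\mathcal F$. For noise exponent one, the case that continuous features typically produce, their bounds are $n^{-1}$ for ETO and $n^{-2/3}$ for IERM, up to logarithms. Their analysis counts vertices and measures the gap to the second-best vertex. Neither operation applies to a general convex set, which leaves open what it is about polytopes that slows IERM down. Corners and multiple optima are the obvious candidates, but the slowdown occurs without either. Under the assumptions of Section 2, the answer is as follows.

> *IERM attains the $1/n$ rate exactly when the support function of the feasible region has locally square-integrable second derivatives.*

This follows from matching upper and lower bounds on the regret of IERM for each individual instance. Consider how far the optimal decision moves when the cost is perturbed by $\delta$. The first moment of this movement is of order $\delta$ for every region, and it controls ETO. The second moment lies anywhere between $\delta^2$ and $\delta$, and it determines the regret of IERM.

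### 1.1. Background and Relevant Literature

**Contextual optimization.** Elmachtoub and Grigas (2022) proposed training on decision cost in CLO, and El Balghiti et al. (2023) gave generalization bounds of order $n^{-1/2}$ up to logarithms. The closest work to ours is Hu et al. (2022), extended to misspecification and partial feedback by Hu et al. (2024). The lower bound in the former is a worst case over distributions whose optimal *policy* is in the class, and it does not require $f^*\in\mathcal F$. Ours holds on the same well-specified instances on which ETO is fast. Elmachtoub et al. (2023) show that in smooth stochastic optimization both methods have regret of order $1/n$, and compare their limit laws. Liu and Grigas (2021) and Wan and Liu (2026) obtain improved guarantees for surrogate losses over strongly convex regions. We know of no earlier determination of the IERM rate between the polyhedral and smooth cases.

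**Geometry of regret.** Ziliaskopoulos et al. (2026) show that population regret over a polytope is locally quadratic, with a curvature measure carried by the walls of the normal fan. The trace of that measure is our $\mu$ below. They study its integrals, whereas IERM depends on how concentrated it is. Yang and Yuan (2026) obtain local minimax rates without features from the growth of the support function at one cost vector.

**Nonregular M-estimation.** Balancing a quadratic drift against a local modulus is standard (van der Vaart and Wellner 1996, Section 3.2). It gives cube-root rates for criteria with jumps (Kim and Pollard 1990), and intermediate rates are familiar from cusp estimation (Prakasa Rao 1968). Chatterjee (2014), among others, bounds estimation error from below by comparing localized suprema. We use these ideas. Our contribution is to show that convexity forces the envelope, the bracket sizes, and the variance of the IERM criterion to be governed by one modulus, for every region, and to identify that modulus geometrically.

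### 1.2. A Simple Example

Let $X$ and $Y-X$ be independent and uniform on the Euclidean ball of radius $1/2$ in $\mathbb R^3$. Let $\mathcal F=\{x\mapsto x-\theta:\|\theta\|\le1\}$, and let $\mathcal Z$ be an $\ell_4$ ball. Its boundary is analytic, and every nonzero cost has a unique optimum.

Near the plane $c_1=0$, the first coordinate of $z(c)$ behaves like $-c_1^{1/3}$. A shift of size $\delta$ therefore changes the cost of one observation by an amount with mean of order $\delta^2$ and variance of order
$$\int_{-1}^1\big((t+\delta)^{1/3}-t^{1/3}\big)^2dt\asymp\delta^{5/3}.$$
Sampling noise hides the shift when $\delta^2\lesssim\sqrt{\delta^{5/3}/n}$, which suggests regret $n^{-6/7}$. Our results confirm this. Over the Euclidean ball the same data give regret of order $1/n$, and over the cube $n^{-2/3}$. ETO has regret $O(1/n)$ in all three cases.

## 2. Exact Rates

Let $B(c,r)$ denote a closed Euclidean ball, and let $U$ be uniform on $B(0,1)$.

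**Definition 1.** The *sensitivity*, *modulus*, and *critical radius* of $\mathcal Z$ are
$$D(c,\delta)=\operatorname{diam}\bigcup_{v\in B(c,\delta)}S(v),\qquad \omega(\delta)=\sqrt{\mathbb E\,D(U,\delta)^2},\qquad \delta_n=\max\{\delta>0:\omega(\delta)\ge\sqrt n\,\delta^2\}.$$

None of these involves the model or the data distribution. On those we make three assumptions, with a common constant $L\ge1$.

**Assumption 1 (Hypothesis class).** $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^\nu$ is compact, $0\in\Theta$, and $f_0=f^*$. For all $\theta,\theta'$ and all $x$ in the support of $X$,
$$\|f_\theta(x)-f_{\theta'}(x)\|\le L\|\theta-\theta'\|,\qquad \mathbb E\|f_\theta(X)-f^*(X)\|^2\ge\|\theta\|^2/L.$$
The class has an intercept: $f^*+b\in\mathcal F$ whenever $\|b\|\le1/L$.

**Assumption 2 (Design and noise).** Each $f_\theta(X)$ lies in $B(0,L)$ and has a density bounded by $L$. The density of $f^*(X)$ is at least $1/L$ on $B(0,1/L)$, and $\operatorname{Cov}(Y\mid X)\succeq I/L$.

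The lower bound on the density means that all cost directions occur, so the data probe the whole boundary of $\mathcal Z$.

**Assumption 3 (Policy recovery).** Every $\pi\in\Pi_{\mathcal F}$ equals $\pi_{f_\theta}$ for some $\theta\in\Theta$ with $\|\theta\|^2\le L\,R(\pi)$.

This allows many predictors to induce the same policy, as $f$ and $2f$ do. Appendix B verifies the assumptions in the following two models, for every $\mathcal Z$.

**Example 1 (Shifts).** Let $\mathcal F=\{f^*+b:\|b\|\le1\}$ and suppose Assumption 2 holds. Then all three assumptions hold, with a constant that depends on $\mathcal Z$ only through its minimal width.

**Example 2 (Affine predictors).** Let $\mathcal F$ consist of the maps $Wx+b$, where $(W,b)$ ranges over a compact neighborhood of the true value on which $W$ has rank $d$. Suppose $X$ is bounded and has a bounded density that is bounded below near some zero of $f^*$. Suppose $\operatorname{Cov}(Y\mid X)$ is uniformly positive definite. Then all three assumptions hold for some $L$.

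Unless stated otherwise, the constants in $\lesssim$ and $\asymp$, and the threshold $n_0$, depend only on $d,\nu,L$.

### 2.1. Exact Rates for IERM

**Theorem 1.** Under Assumptions 1–3, for all $n\ge n_0$,
$$\operatorname{Regret}(\hat\pi^{\rm IERM})\asymp\delta_n^2.$$

The lower bound holds for every choice among the empirical minimizers.

### 2.2. Rates for ETO

For comparison, the fast ETO rate known for polytopes holds over every region.

**Proposition 1.** Under Assumptions 1 and 2, $\operatorname{Regret}(\hat\pi^{\rm ETO})\lesssim1/n$.

### 2.3. Rates for Best-in-Class Regret

The usual argument for IERM is that it competes with the best policy in the class when the model is wrong. For a distribution $Q$, let
$$R_Q(\pi)=\mathbb E_Q[Y^\top\pi(X)]-\inf_{\pi'\in\Pi_{\mathcal F}}\mathbb E_Q[Y^\top\pi'(X)].$$
Let $\mathcal Q_n=\{Q\ll P:\mathbb E_P(dQ/dP-1)^2\le1/n\}$.

**Theorem 2.** Under Assumptions 1–3, for all $n\ge n_0$,
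$$\inf_{\hat\pi}\ \sup_{Q\in\mathcal Q_n}\mathbb E_{Q^n}R_Q(\hat\pi)\asymp\delta_n^2.$$
The infimum is over all algorithms with values in $\Pi_{\mathcal F}$, including those that know $P$. IERM attains this order.

## 3. The Geometry of the Rate

### 3.1. A Criterion for the Parametric Rate

Let $H(c)=-\min_{z\in\mathcal Z}c^\top z$, the support function of $-\mathcal Z$. Its distributional Hessian is a positive semidefinite matrix of measures. Let $\mu=\Delta H$ be the trace. For $d\ge2$ this is, up to normalization, the homogeneous extension of the first area measure of $-\mathcal Z$ (Schneider 2014). Define
$$I(\delta)=(\mu\otimes\mu)\{(v,v')\in B(0,1)^2:\|v-v'\|\le\delta\}.$$

**Theorem 3.** The following hold for every $\mathcal Z$, with constants depending only on $d$.

1. $n^{-1}\lesssim\delta_n^2\lesssim n^{-2/3}$.
2. If $H\in W^{2,2}_{\rm loc}(\mathbb R^d)$, equivalently if $\mu$ has a locally square-integrable density, then $n\delta_n^2$ is bounded. Otherwise $n\delta_n^2\to\infty$.
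3. $\omega(\delta)^2\asymp\delta^{2-d}I(\delta)$ for $\delta\le1$. In particular, if $\mu$ has correlation dimension $\kappa$, meaning $I(\delta)=\delta^{\kappa+o(1)}$, then
$$\delta_n^2=n^{-2/(d+2-\kappa)+o(1)}.$$

For a polytope, $\mu$ lives on hyperplanes and $\kappa=d-1$. The cube-root rate is thus the extreme case of a dimension formula. Whenever the criterion in part 2 fails, the ratio of the regret of IERM to that of ETO tends to infinity.

### 3.2. Rates for Specific Regions

For an edge $e$ of a polytope, let $|e|$ be its length and let $N_e=\{c:e\subseteq S(c)\}$ be its *wall*. Put
$$\Lambda=\sum_e|e|^2\operatorname{vol}_{d-1}(N_e\cap B(0,1)).$$

The *portfolio region* is $\{z\ge0:\sum_jz_j=1,\ z^\top\Sigma z\le\tau\}$, with $\Sigma\succ0$. Let $\tau_k$ be the least variance attainable with at most $k$ assets, and let $\tau_0=\infty$. We say that the limit *requires $s$ assets* if $\tau_s<\tau<\tau_{s-1}$.

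The *spectraplex* is the set of positive semidefinite $m\times m$ matrices of trace one, where $m\ge2$. Optimizing over it computes an extreme eigenvector.

**Theorem 4.** After the normalization of Section 1, $\delta_n^2$ has the following order for large $n$.

| Region | Order of $\delta_n^2$ |
|---|---|
| Polytope | $(\Lambda/n)^{2/3}$ |
| Regular $K$-gon | $(Kn)^{-2/3}+(\log n)/n$ |
| $\ell_r$ ball, $d\ge3$, $1<r<3$ | $1/n$ |
| $\ell_3$ ball, $d\ge3$ | $(\log n)/n$ |
| $\ell_r$ ball, $d\ge3$, $3<r<\infty$ | $n^{-2(r-1)/(3r-5)}$ |
| Portfolio region requiring $s\le2$ assets | $n^{-2/3}$ |
| Portfolio region requiring $s=3$ assets | $(\log n)/n$ |
| Portfolio region requiring $s\ge4$ assets | $1/n$ |
| Real spectraplex | $(\log n)/n$ |
| Complex spectraplex | $1/n$ |

In the first row the constants depend only on $d$, once $n$ exceeds a threshold depending on $\mathcal Z$. The second row holds with universal constants for all $K\ge3$ and $n\ge2$. In the other rows the constants may depend on $\mathcal Z$.

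By Theorem 1, these are the regret rates of IERM. The $\ell_r$ balls realize every exponent in $(2/3,1]$.

## 4. Considerations for Choosing a Method

**Number of vertices.** The bounds of Hu et al. (2022) grow with the number of vertices. In Example 1 over regular $K$-gons, the order of the actual regret *falls* as $K$ grows, until $K$ is about $\sqrt n/\log^{3/2}n$. The quantity that matters is $\Lambda$, which is small when the edges are short.

**Rounding corners.** Support functions add under Minkowski sums, so adding a ball to $\mathcal Z$ can only increase $\mu$. A polytope plus a ball has a continuously differentiable boundary, yet by Theorem 3 its rate is still $n^{-2/3}$. Intersecting with an ellipsoid can restore $1/n$, as the portfolio rows show.

**Specification.** When $n\delta_n^2\to\infty$, ETO is faster than IERM at $P$. By Theorem 2, no method with values in $\Pi_{\mathcal F}$ keeps that faster rate for best-in-class regret throughout $\mathcal Q_n$, although these distributions cannot be consistently distinguished from $P$.

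**Other designs.** The density conditions enter the proofs of Theorems 1 and 2 only through the moment comparisons (5) below. For a fixed polytope, these hold if each $f_\theta(X)$ is within $\eta$ of a wall with probability $O(\eta)$, uniformly in $\theta$, with a matching lower bound at $\theta=0$. The constants then depend on the polytope.

## 5. Concluding Remarks

The polynomial gap between ETO and IERM over polytopes and their common rate in smooth problems are the two ends of one scale. The position of a region on this scale is set by how concentrated the second derivatives of its support function are. Our results concern fixed dimension, continuous designs, and direct minimization of decision cost. They do not address sharp constants, limit laws, or convex surrogates.

---

# Supplemental Material

## Appendix A. Proofs

### A.1. Preliminaries and Definitions

We have $\partial H(c)=-S(c)$. For almost every $c$, the set $S(c)$ is a singleton, $z$ is continuous at $c$, and $\nabla H(c)=-z(c)$. We write $\operatorname{avg}_A$ for the Lebesgue average over $A$.

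Let $C=f^*(X)$ and $g_\pi(x,y)=y^\top(\pi(x)-\pi^*(x))$. Then $|g_\pi|\le1$ and $Pg_\pi=R(\pi)\in[0,1]$. The empirical measure is $P_n$, and expectations of suprema are outer expectations.

We use two facts from van der Vaart and Wellner (1996, Theorem 2.14.2 and Proposition A.1.6). If $\mathcal G$ has envelope $G$ and $M=\sup_{g\in\mathcal G}|(P_n-P)g|$, then, with universal constants,
$$\mathbb EM\lesssim\frac{\|G\|_2}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(\varepsilon\|G\|_2,\mathcal G,L_2(P))}\,d\varepsilon,\qquad \|M\|_6\lesssim\mathbb EM+\frac{\|G\|_\infty}n.\tag{1}$$

For $k\in\{1,2\}$ let $\omega_k(\delta)=(\mathbb E D(U,\delta)^k)^{1/k}$, so that $\omega_2=\omega$. Both functions are nondecreasing and equal one on $[1,\infty)$, because $S(0)=\mathcal Z$. Since $D(tc,t\delta)=D(c,\delta)$,
$$\operatorname{avg}_{B(0,t)}D(\cdot,\delta)^k=\omega_k(\delta/t)^k.\tag{2}$$
In particular, $\omega$ is continuous on $(0,\infty)$.

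### A.2. The Modulus (Section 3.1)

**Lemma 1.** For all $c$ and $r>0$,
$$\mu(B(c,r/2))\lesssim r^{d-1}\operatorname{avg}_{B(c,r)}\|z(\cdot)-z(c)\|\le r^{d-1}D(c,r),\qquad D(c,r)\lesssim r^{1-d}\mu(B(c,4r)).$$

*Proof.* For compactly supported Lipschitz $\psi$,
$$\int\psi\,d\mu=\int\nabla\psi(v)^\top(z(v)-z(c))\,dv.$$
For the first claim, take $\psi\ge0$ equal to one on $B(c,r/2)$, supported in $B(c,r)$, and with $\|\nabla\psi\|\le2/r$.

For the second, let $u(v)=H(v)-H(c)+z(c)^\top(v-c)$. This function is convex and nonnegative, with $u(c)=0$ and $\partial u(v)=z(c)-S(v)$. Convexity gives $(v-c)^\top\nabla u(v)\ge u(v)$. Taking $\psi(v)=(1-\|v-c\|^2/(16r^2))_+$ yields
$$\mu(B(c,4r))\ge\frac1{8r^2}\int_{B(c,4r)}(v-c)^\top\nabla u(v)\,dv\ge\frac1{8r^2}\int_{B(c,4r)}u.$$
By Jensen's inequality, $u(v)\le\operatorname{avg}_{B(v,r)}u\lesssim r^{2-d}\mu(B(c,4r))$ for $v\in B(c,2r)$. Since $u\ge0$, each subgradient of $u$ on $B(c,r)$ has norm at most $r^{-1}\sup_{B(c,2r)}u$. ∎

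**Lemma 2.** For $0<\eta\le\delta\le1$,
$$\omega_1(\delta)\asymp\delta,\qquad \frac\eta\delta\,\omega(\delta)\lesssim\omega(\eta)\lesssim\sqrt{\frac\eta\delta}\,\omega(\delta).$$
The bounds $\omega_1(\delta)\lesssim\delta$ and $(\eta/\delta)\omega(\delta)\lesssim\omega(\eta)$ also hold for $\delta>1$.

*Proof.* By Fubini's theorem,
$$\eta^d\mu(B(c,4\delta))\lesssim\int_{B(c,5\delta)}\mu(B(v,\eta/2))\,dv,\qquad \int_{B(c,\delta)}\mu(B(v,4\eta))\,dv\lesssim\eta^d\mu(B(c,5\delta)).$$
Applying Lemma 1 to both sides of each inequality gives
$$D(c,\delta)\lesssim(\delta/\eta)\operatorname{avg}_{B(c,5\delta)}D(\cdot,\eta),\tag{3}$$
$$\operatorname{avg}_{B(c,\delta)}D(\cdot,\eta)\lesssim(\eta/\delta)\,D(c,10\delta).\tag{4}$$

Raise (3) to the power $k$, apply Jensen's inequality, and integrate over $c\in B(0,1)$. By (2),
$$\omega_k(\delta)\lesssim(\delta/\eta)\,\omega_k(\eta/6)\le(\delta/\eta)\,\omega_k(\eta).$$
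With $\delta=1$ this gives $\omega_1(\eta)\gtrsim\eta$. The reverse bound is (4) with $c=0$ and $\delta=1$. The extensions to $\delta>1$ follow because $\omega_k=1$ there.

For $v\in B(c,\delta)$ we have $D(v,\eta)\le D(c,10\delta)$. Hence (4) implies
$$\operatorname{avg}_{B(c,\delta)}D(\cdot,\eta)^2\lesssim(\eta/\delta)D(c,10\delta)^2.$$
Integrating over $c\in B(0,2)$ gives $\omega(\eta)^2\lesssim(\eta/\delta)\omega(5\delta)^2\lesssim(\eta/\delta)\omega(\delta)^2$. ∎

**Proof of Theorem 3.** Lemma 2 gives $\delta\lesssim\omega(\delta)\lesssim\sqrt\delta$ on $(0,1]$. So $\delta_n$ exists, is at most $n^{-1/4}$, and satisfies $\omega(\delta_n)=\sqrt n\,\delta_n^2$. Part 1 follows.

Let $m_\delta(c)=\mu(B(c,\delta))/\operatorname{vol}B(c,\delta)$. Lemma 1 gives $D(c,\delta/4)\lesssim\delta m_\delta(c)\lesssim D(c,2\delta)$. By Lemma 2,
$$\omega(\delta)/\delta\asymp\|m_\delta\|_{L_2(B(0,1))}.$$
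If $\mu$ has a locally square-integrable density, the right side is bounded, by Jensen's inequality. Conversely, if it is bounded along any sequence $\delta\to0$, a weak limit of $m_\delta$ is a square-integrable density for $\mu$ on the open unit ball. This extends to all balls because $\mu(tA)=t^{d-1}\mu(A)$. Since $\sqrt n\,\delta_n=\omega(\delta_n)/\delta_n$, part 2 follows. The Sobolev formulation is equivalent because a positive semidefinite Hessian is dominated by its trace.

Finally, Fubini's theorem bounds $\delta^{-d}\int_{B(0,1)}\mu(B(c,\delta))^2dc$ above, up to a constant, by the $\mu\otimes\mu$-measure of pairs in $B(0,2)$ at distance at most $2\delta$. It bounds the same quantity below by the measure of pairs in $B(0,1/2)$ at distance at most $\delta/2$. By homogeneity, both measures are constant multiples of $I(\delta)$. Thus $\omega(\delta)^2\asymp\delta^{2-d}I(\delta)$, and solving $\omega(\delta_n)^2=n\delta_n^4$ gives part 3. ∎

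### A.3. Exact Rates (Section 2)

#### A.3.1. Supporting Lemmas

Assumption 2 and (2) give, for $k\in\{1,2\}$, $\eta>0$, and every $\theta$,
$$\mathbb E\,D(f_\theta(X),\eta)^k\lesssim\omega_k(\eta)^k\lesssim\mathbb E\,D(C,\eta)^k.\tag{5}$$
With $V=f_\theta(X)-C$, optimality of $z(C+V)$ gives $C^\top(z(C+V)-z(C))\le\|V\|\,D(C,\|V\|)$. By (5) and Lemma 2,
$$R(\pi_{f_\theta})\lesssim\|\theta\|^2.\tag{6}$$

**Lemma 3.** Let $M(\delta)=\sup\{|(P_n-P)g_\pi|:\pi\in\Pi_{\mathcal F},\ R(\pi)\le\delta^2\}$. For all $\delta>0$,
$$\mathbb EM(\delta)\lesssim\omega(\delta)/\sqrt n,\qquad \|M(\delta)\|_6\lesssim\omega(\delta)/\sqrt n+1/n.$$
Each $\pi$ in this supremum satisfies $\|g_\pi\|_2\lesssim\omega(\delta)$.

*Proof.* Since $R\le1$, we may assume $\delta\le1$. By Assumption 3, these policies are indexed by parameters with $\|\theta\|\le\sqrt L\,\delta$. So $G=D(C,L^{3/2}\delta)+\omega(\delta)$ is an envelope. It is bounded by two, and $\|G\|_2\asymp\omega(\delta)$ by (5) and Lemma 2.

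For $t\in(0,1]$, take a $t\delta$-net $\{\theta_j\}$ of these parameters with at most $(3\sqrt L/t)^\nu$ points. If $\|\theta-\theta_j\|\le t\delta$, then
$$|g_{\pi_{f_\theta}}-g_{\pi_{f_{\theta_j}}}|\le D(f_{\theta_j}(X),Lt\delta).$$
The resulting brackets have $L_2$ size $\lesssim\omega(t\delta)\lesssim\sqrt t\,\omega(\delta)$. Hence $N_{[\,]}(\varepsilon\|G\|_2)\le(A/\varepsilon)^{2\nu}$ for a constant $A$, and (1) applies. ∎

**Lemma 4.** Let $\hat\pi=\hat\pi^{\rm IERM}$ and $\Gamma=(-P_ng_{\hat\pi})_+$. For $n\ge n_0$, we have $\mathbb ER(\hat\pi)^2\lesssim\delta_n^4$ and $\mathbb E\Gamma^2\lesssim\delta_n^4$.

*Proof.* Choose $n_0$ so that $n^{-2}\le\delta_n^2/2$. For $t\ge1$, Lemmas 2 and 3 give $\|M(2t\delta_n)\|_6\lesssim t\delta_n^2$. We always have $P_ng_{\hat\pi}\le n^{-2}$. Therefore the event $t\delta_n<\sqrt{R(\hat\pi)}\le2t\delta_n$ implies $M(2t\delta_n)\ge t^2\delta_n^2/2$, which has probability $\lesssim t^{-6}$. Summing over $t,2t,4t,\dots$ gives
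$$\Pr(R(\hat\pi)>t^2\delta_n^2)\lesssim t^{-6}.$$
If $R(\hat\pi)\le t^2\delta_n^2$, then $\Gamma\le M(t\delta_n)$ because $Pg_{\hat\pi}\ge0$. So also $\Pr(\Gamma>t^2\delta_n^2)\lesssim t^{-6}$. Integrating the two tails proves the lemma. ∎

**Lemma 5.** There is a constant $a_1>0$ such that, for each $n$, some $\pi\in\Pi_{\mathcal F}$ and $Q\in\mathcal Q_n$ satisfy
$$\mathbb E(-P_ng_\pi)_+\ge a_1\delta_n^2,\qquad Qg_\pi\le-a_1\delta_n^2.$$

*Proof.* *Step 1: a shift with large fluctuations.* Fix $k\in\{1,2\}$ and $\delta\le1/(8L)$. The two parts of Lemma 1 give
$$D(c,\delta)\lesssim\operatorname{avg}_{\|b\|\le8\delta}\|z(c+b)-z(c)\|.$$
By Jensen's inequality and (5), there is a $b$ with $\|b\|\le8\delta$ such that $w=z(C+b)-z(C)$ satisfies $\mathbb E\|w\|^k\gtrsim\omega_k(\delta)^k$. Let $\pi=\pi_{f^*+b}$ and $\xi=g_\pi-R(\pi)$, so that $|\xi|\le2$.

The variable $T=(Y-C)^\top w$ satisfies $|T|\le2\|w\|$ and $\mathbb E[T^2\mid X]\ge\|w\|^2/L$. Hence $\mathbb E[|T|\mid X]\ge\|w\|/(2L)$. Also $T=\xi-\mathbb E[\xi\mid X]$, so $\|T\|_k\le2\|\xi\|_k$. Together with Assumption 1 and (6), this gives
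$$\|\xi\|_k\gtrsim\omega_k(\delta),\qquad R(\pi)\lesssim\delta^2.\tag{7}$$

*Step 2: from fluctuations to gains.* Suppose that either $\sigma=\|\xi\|_2\ge2/\sqrt n$ or $\sigma=\|\xi\|_1$. We claim that
$$\mathbb E(-P_n\xi)_+\ge\frac{\sigma}{6\sqrt n},\qquad Q\xi\le-\frac\sigma{2\sqrt n}\ \text{ for some }Q\in\mathcal Q_n.$$
Let $T_n=nP_n\xi$, and note that $\mathbb E(-T_n)_+=\mathbb E|T_n|/2$.

In the first case, $\mathbb ET_n^4\le3n^2\sigma^4+4n\sigma^2\le4n^2\sigma^4$. Hölder's inequality gives
$$\mathbb E|T_n|\ge(\mathbb ET_n^2)^{3/2}/(\mathbb ET_n^4)^{1/2}\ge\sigma\sqrt n/2.$$
Take $dQ/dP=1-\xi/(\sigma\sqrt n)$.

In the second case, symmetrization and the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E|T_n|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\ge\frac{\sigma\sqrt n}{2\sqrt2}.$$
Take $dQ/dP=1-(\operatorname{sign}\xi-P\operatorname{sign}\xi)/(2\sqrt n)$. Both densities are nonnegative and define members of $\mathcal Q_n$, which proves the claim.

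*Step 3: the scale.* It now suffices to arrange $\sigma/(6\sqrt n)-R(\pi)\gtrsim\delta_n^2$. First take $k=2$ and $\delta=a\delta_n$. By (7) and Lemma 2,
$$\|\xi\|_2\gtrsim a\sqrt n\,\delta_n^2,\qquad R(\pi)\lesssim a^2\delta_n^2.$$
Fix a small constant $a$ so that $\|\xi\|_2/(6\sqrt n)-R(\pi)\gtrsim\delta_n^2$. If $\|\xi\|_2\ge2/\sqrt n$, we are done.

Otherwise $\delta_n^2\lesssim1/n$. Take instead $k=1$ and $\delta=a'/\sqrt n$. Then $\|\xi\|_1/\sqrt n\gtrsim a'/n$ and $R(\pi)\lesssim a'^2/n$, so a small constant $a'$ suffices. ∎

#### A.3.2. Proofs of the Main Results

**Proof of Theorem 1.** The upper bound follows from Lemma 4. For the lower bound, take $\pi$ from Lemma 5. Since IERM competes with both $\pi$ and $\pi^*$, we have $\Gamma\ge(-P_ng_\pi)_+-n^{-2}$. So $\mathbb E\Gamma\ge a_1\delta_n^2/2$ for $n\ge n_0$.

For $\varepsilon\in(0,1)$, let $E=\{R(\hat\pi)>\varepsilon^2\delta_n^2\}$. Outside $E$ we have $\Gamma\le M(\varepsilon\delta_n)$. By Lemmas 2–4 and the Cauchy–Schwarz inequality,
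$$\tfrac12a_1\delta_n^2\le\mathbb EM(\varepsilon\delta_n)+\sqrt{\mathbb E\Gamma^2\,\Pr(E)}\lesssim\big(\sqrt\varepsilon+\sqrt{\Pr(E)}\big)\delta_n^2.$$
For a small constant $\varepsilon$ this forces $\Pr(E)\gtrsim1$. Hence $\mathbb ER(\hat\pi)\gtrsim\delta_n^2$. ∎

**Proof of Proposition 1.** The excess squared loss $\ell_\theta=\|Y-f_\theta(X)\|^2-\|Y-C\|^2$ is uniformly bounded and uniformly Lipschitz in $\theta$, and $P\ell_\theta\ge\|\theta\|^2/L$. For the class $\{\ell_\theta:P\ell_\theta\le\delta^2\}$, the net in Lemma 3 therefore gives brackets of size $\lesssim t\delta$ and an envelope $\lesssim\delta$. By (1), the centered empirical process over this class has a supremum with $L_6$ norm $\lesssim\delta/\sqrt n$. The argument of Lemma 4, with $n^{-1/2}$ in place of $\delta_n$, gives $\mathbb E\|\hat\theta\|^2\lesssim1/n$. Now apply (6). ∎

**Proof of Theorem 2.** For $Q\in\mathcal Q_n$, we have $\mathbb E_{P^n}(dQ^n/dP^n)^2\le(1+1/n)^n<3$. By the Cauchy–Schwarz inequality and Lemma 3,
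$$R(\pi)\le\delta^2\quad\Longrightarrow\quad|Qg_\pi-R(\pi)|\lesssim\omega(\delta)/\sqrt n.\tag{8}$$

Taking $\delta=\max\{\delta_n,\sqrt{R(\pi)}\}$ and using Lemma 2 gives
$$|Qg_\pi-R(\pi)|\lesssim\delta_n^2+\delta_n\sqrt{R(\pi)}.$$
It follows that $-\inf_\pi Qg_\pi\lesssim\delta_n^2$ and that $R_Q(\pi)\lesssim\delta_n^2+R(\pi)$. For IERM, Lemma 4 gives
$$\mathbb E_{Q^n}R(\hat\pi)\le\big(3\,\mathbb E_{P^n}R(\hat\pi)^2\big)^{1/2}\lesssim\delta_n^2.$$
This proves the upper bound.

Now take any algorithm, take $Q$ from Lemma 5, and let $E=\{R(\hat\pi)>\varepsilon^2\delta_n^2\}$. For a small constant $\varepsilon$, (8) and Lemma 2 show that $Qg_{\hat\pi}\ge-a_1\delta_n^2/2$ outside $E$. Hence $R_Q(\hat\pi)\ge a_1\delta_n^2/2$ outside $E$. If $P^n(E)\ge1/12$, the expected regret at $P$ is at least $\varepsilon^2\delta_n^2/12$. Otherwise $Q^n(E)\le\sqrt{3P^n(E)}\le1/2$, and the expected regret at $Q$ is at least $a_1\delta_n^2/4$. ∎

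### A.4. Rates for Specific Regions (Section 3.2)

Constants here may depend on $\mathcal Z$, except in the first two rows of Theorem 4 as stated there. The equation $\omega(\delta_n)^2=n\delta_n^4$ turns $\omega^2\asymp\delta^\beta$ into $\delta_n^2\asymp n^{-2/(4-\beta)}$. It turns $\omega^2\asymp\delta^2\log(1/\delta)$ into $\delta_n^2\asymp(\log n)/n$.

**Lemma 6.**

(a) If $c^\top(z-z(c))\ge\lambda\|z-z(c)\|^2$ for all $z\in\mathcal Z$, then $D(c,\delta)\le2\delta/\lambda$.

(b) Suppose a two-dimensional convex set $F$ lies in $S(c)$ for every $c$ in a $(d-2)$-dimensional convex cone $N$. Then $\omega(\delta)^2\gtrsim\delta^2\log(1/\delta)$ for small $\delta$.

(c) Suppose $d\ge3$ and $\int_{1/2\le\|c\|\le1}D(c,\delta)^2dc\lesssim\phi(\delta)$ on $(0,1]$, where $\phi(\delta)/\delta^2$ is positive and nonincreasing. Then $\omega(\delta)^2\lesssim\phi(\delta)$.

*Proof.* (a) If $z\in S(v)$ and $\|v-c\|\le\delta$, then $c^\top(z-z(c))\le(c-v)^\top(z-z(c))\le\delta\|z-z(c)\|$.

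(b) The set $F$ is parallel to the plane $N^\perp$. For $c\in N$, a unit vector $e\in N^\perp$, and $t>0$, optimality gives
$$e^\top z(c+te)\le\min_{z\in F}e^\top z,\qquad e^\top z(c-te)\ge\max_{z\in F}e^\top z.$$
So antipodal points of the circle of radius $t$ about $c$ in $c+N^\perp$ have decisions a constant distance apart. For $t\ge\delta$, join them by $\lceil\pi t/\delta\rceil$ equal steps along the circle. The values of $D(\cdot,\delta)$ at the starts of these steps sum to at least that constant. Averaging over $e$ shows that $D(\cdot,\delta)$ has mean $\gtrsim\delta/t$ on the circle. Its square therefore has mean $\gtrsim\delta^2/t^2$. Integrate against $t\,dt$ on $[\delta,1/2]$ and over $c\in N\cap B(0,1/2)$.

(c) When $2^j\delta\le1$, the shell $2^{-j-1}\le\|c\|\le2^{-j}$ contributes $\lesssim2^{-jd}\phi(2^j\delta)\le2^{-j(d-2)}\phi(\delta)$. The remaining ball has volume $\lesssim\delta^d\lesssim\phi(\delta)$. ∎

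**Proof of Theorem 4.**

*Polytopes.* Distinct walls meet in polyhedral cones of codimension at least two. So for $c\in B(0,1)$ outside a set of volume $O_{\mathcal Z}(\delta^2)$, the ball $B(c,\delta)$ meets at most one wall. Then $D(c,\delta)=|e|$ if it meets $N_e$, and $D(c,\delta)=0$ if it meets none. Thus
$$\omega(\delta)^2=2\Lambda\delta/\operatorname{vol}B(0,1)+O_{\mathcal Z}(\delta^2).$$

*Regular polygons.* If $\|c\|=t\ge2\delta$, the ball $B(c,\delta)$ subtends an angle of order $\delta/t$, which is at most $\pi/3$. If it meets $J$ walls, then $D(c,\delta)\asymp J/K$. As the direction of $c$ varies, $J$ takes at most two consecutive values and has mean $\asymp K\delta/t$. So $D^2$ has mean $\asymp\delta/(Kt)+\delta^2/t^2$ on the circle. Integrating gives
$$\omega(\delta)^2\asymp\delta/K+\delta^2\log(2/\delta).$$
Finally, $\log(2/\delta_n)\asymp\log n$ because $n^{-1/2}\lesssim\delta_n\le n^{-1/4}$.

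*The $\ell_r$ balls.* Here $H$ is proportional to $\|c\|_q$, where $q=r/(r-1)$. The measure $\mu$ has density proportional to
$$\|c\|_q^{1-q}\sum_j|c_j|^{q-2}\big(1-|c_j|^q/\|c\|_q^q\big).$$
If $r<3$, then $q>3/2$. The density is then square-integrable on the sphere and homogeneous of degree $-1$. As $d\ge3$, Theorem 3 gives the rate $1/n$.

If $r\ge3$, Lemma 1 gives $D(c,\delta)\lesssim\delta\sum_j(|c_j|+\delta)^{q-2}$ on the shell $1/2\le\|c\|\le1$. For small $\delta$, it also gives $D(c,\delta)\gtrsim\delta(|c_1|+\delta)^{q-2}$ on the part of the shell where $|c_1|\le|c_2|$. By Lemma 6(c),
$$\omega(\delta)^2\asymp\delta^2\int_0^1(t+\delta)^{2q-4}dt.$$
This is of order $\delta^2\log(1/\delta)$ for $r=3$ and $\delta^{(r+1)/(r-1)}$ for $r>3$.

*Portfolios.* Costs are taken modulo the all-ones vector. If $s\le2$, then $\mathcal Z$ contains a segment of an edge of the simplex. This segment is optimal on a cone of codimension one, so $\omega(\delta)^2\gtrsim\delta$. Lemma 2 gives the reverse bound.

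Now let $s\ge3$. Let $\mathcal N$ be the set of costs whose optimal face in the *simplex* has at least $s$ vertices. It is a finite union of cones of codimension at least $s-1$.

Slater's condition holds. So for each $c$ there is a $\lambda\ge0$ such that $z(c)$ minimizes $c^\top z+\lambda z^\top\Sigma z$ over the simplex, with complementary slackness. The gradient $c+2\lambda\Sigma z(c)$ lies in $\mathcal N$, because $z(c)$ uses at least $s$ assets. Hence $\operatorname{dist}(c,\mathcal N)\lesssim\lambda$.

Expanding the quadratic and using complementary slackness gives, for $z\in\mathcal Z$,
$$c^\top(z-z(c))\ge\lambda\,(z-z(c))^\top\Sigma\,(z-z(c)).$$
By Lemma 6(a), $D(c,\delta)\lesssim\min\{1,\delta/\operatorname{dist}(c,\mathcal N)\}$. Since $\Pr(\operatorname{dist}(U,\mathcal N)\le t)\lesssim t^{s-1}$, we obtain $\omega^2\lesssim\delta^2$ for $s\ge4$ and $\omega^2\lesssim\delta^2\log(1/\delta)$ for $s=3$. Lemma 2 matches the first bound. Lemma 6(b) matches the second, with $F$ the feasible part of a triangular face on which $\tau_3$ is attained.

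*Spectraplexes.* Costs are traceless symmetric or Hermitian matrices. Let $\gamma$ be the gap between the two lowest eigenvalues of $c$, with unit eigenvectors $u_1,u_2$. For feasible $z$,
$$\langle c,z-u_1u_1^*\rangle\ge\gamma(1-u_1^*zu_1)\ge\tfrac\gamma2\|z-u_1u_1^*\|_F^2.$$
Conversely, adding $\delta(u_1u_2^*+u_2u_1^*)/\sqrt2$ to $c$ rotates the lowest eigenvector by the angle $\frac12\arctan(\sqrt2\delta/\gamma)$. With Lemma 6(a), this gives $D(c,\delta)\asymp\min\{1,\delta/\gamma\}$.

By the Weyl integration formula, the eigenvalues of $U$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ on the unit ball of the hyperplane $\sum_i\lambda_i=0$. Here $\beta=1$ in the real case and $\beta=2$ in the complex case. So $\Pr(\gamma\le t)\asymp t^{1+\beta}$ for small $t$. This gives $\omega^2\asymp\delta^2\log(1/\delta)$ and $\omega^2\asymp\delta^2$, respectively. ∎

## Appendix B. Verifying Assumption 3 (Policy Recovery)

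Assumption 1 is immediate in Example 1. In Example 2 it holds because $X$ is bounded and has nonsingular covariance. The density bounds of Assumption 2 hold there because the singular values of $W$ are bounded above and away from zero. It remains to check Assumption 3.

**Proposition 2.** In Example 1, $R(\pi_{f^*+b})\gtrsim w^d\|b\|^2$, where $w$ is the minimal width of $\mathcal Z$ and the constant depends only on $d$ and the constant in Assumption 2.

*Proof.* For $0\le t_1<t_2$ and $z_i=z(c+t_ib)$, optimality gives
$$c^\top(z_2-z_1)\ge t_1b^\top(z_1-z_2)\ge0.$$
So regret is nondecreasing along rays. It thus suffices to treat $b=se$ with $\|e\|=1$ and $0<s\le\rho/4$, where $\rho=1/L$. The same inequality gives
$$c^\top(z(c+b)-z(c))\ge\tfrac s2\,e^\top\big(z(c+b/2)-z(c+b)\big).$$

Write $c=v+te$, where $v\perp e$, $\|v\|\le w\rho/16$, and $|t|\le\rho/2$. These points lie in $B(0,\rho)$. The function $h(t)=e^\top z(v+te)$ is nonincreasing. By optimality, $h(\rho/4)$ is within $4\|v\|/\rho\le w/4$ of $\min_{\mathcal Z}e^\top z$. Likewise, $h(-\rho/4)$ is within $w/4$ of the maximum. Therefore
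$$\int_{-\rho/2}^{\rho/2}\big(h(t+s/2)-h(t+s)\big)\,dt\ge\frac s2\big(h(-\rho/4)-h(\rho/4)\big)\ge\frac{sw}4.$$
Integrating over $v$ and using the lower bound on the density proves the claim. ∎

**Proposition 3.** In Example 2, Assumption 3 holds for every $\mathcal Z$.

*Proof.* Change coordinates affinely so that $x=(c,u)$, $f^*(x)=c$, and the density of $X$ is bounded below near $0$. Parametrize the class so that the affine map $V_\theta=f_\theta-f^*$ is linear in $\theta$. Let $\mathsf G$ be the group of invertible matrices $A$ with $S(Ac)=S(c)$ for all $c$. Then $\pi_{Af}=\pi_f$ for $A\in\mathsf G$.

*Step 1: zero regret.* Suppose $f$ is affine of rank $d$ and $z(f(x))=z(c)$ for almost every $x$ near $0$. We claim that $f=Af^*$ with $A\in\mathsf G$.

The set $S(v)$ is the intersection, over neighborhoods of $v$, of the closed convex hulls of the essential ranges of $z$ on them. This is the gradient formula for the subdifferential of $H$ (Clarke 1983, Theorem 2.5.1). A surjective affine map is open, and it pushes Lebesgue measure on a ball to a measure equivalent to Lebesgue measure on the image. Hence $S(f(x))=S(c)$ for *every* $x$ near $0$.

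At $c=0$ this says $S(f(0,u))=\mathcal Z$. Since $\mathcal Z$ has interior, $f(0,u)=0$. So $f(x)=Ac$ with $A$ invertible, and $A\in\mathsf G$ by homogeneity.

*Step 2: local growth.* Choose a smooth, compactly supported $\varphi\ge0$ that is positive near $0$ and at most the density of $X$. Then $R(\pi_{f_\theta})\ge R_\varphi(\theta)\ge0$, where
$$R_\varphi(\theta)=\int\varphi(x)\big[H(c)-H(c+V_\theta)+V_\theta^\top\nabla H(c+V_\theta)\big]dx.$$
Indeed, the bracket equals $c^\top(z(c+V_\theta)-z(c))$ almost everywhere.

In the last two terms, substitute $(c+V_\theta(x),u)$ for $x$. This moves the dependence on $\theta$ into smooth factors, so $R_\varphi$ is smooth near $0$. It is minimized at $0$, with value zero and Hessian form
$$\Psi(\theta)=\int\varphi\;V_\theta^\top\,\nabla^2H(dc)\,V_\theta\;du.$$
This formula is a direct computation when $H$ is smooth, and it passes to the limit under mollification.

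Suppose $\Psi(\theta)=0$. Positive semidefiniteness gives $\nabla^2H\,V_\theta=0$ as a measure near $0$. That is, the distributional derivative of $x\mapsto z(c)$ along the affine vector field $(V_\theta,0)$ vanishes near $0$. So this function is invariant almost everywhere near $0$ under the flow of that field for small times.

By Step 1, the first block of the flow is $A_tc$ with $A_t\in\mathsf G$. Differentiating in $t$ shows that $V_\theta(x)=Nc$ for a matrix $N$, and that $A_t=e^{tN}$. Since $\mathsf G$ is a group, $e^N\in\mathsf G$.

Thus $\ker\Psi$ is a linear space of such matrices $N$. Let $\mathcal T$ be a complementary subspace. The map $(N,\vartheta)\mapsto e^Nf_\vartheta$ on $\ker\Psi\times\mathcal T$ has the identity as its differential at zero. By the inverse function theorem, every affine $f$ near $f^*$ has the same policy as $f_\vartheta$ for some small $\vartheta\in\mathcal T$. Such a $\vartheta$ belongs to $\Theta$. Because $\Psi$ is positive definite on $\mathcal T$,
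$$R(\pi_f)\ge R_\varphi(\vartheta)\ge a\|\vartheta\|^2$$
for a constant $a>0$ depending on the instance.

*Step 3: compactness.* Suppose that, for each integer $j$, Assumption 3 with $L=j$ fails at some $\theta_j$. Since $\Theta$ is bounded, $R(\pi_{f_{\theta_j}})\to0$. Pass to a subsequence converging to some $\theta_\infty$. The map $z$ is continuous almost everywhere and $f_{\theta_\infty}(X)$ has a density, so dominated convergence gives $R(\pi_{f_{\theta_\infty}})=0$.

Optima are unique for almost every cost, so Step 1 gives $f_{\theta_\infty}=Af^*$ with $A\in\mathsf G$. The predictors $A^{-1}f_{\theta_j}$ converge to $f^*$ and induce the same policies as $f_{\theta_j}$. For large $j$ this contradicts Step 2. ∎
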